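\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Ber}{\mathsf{Ber}}

\title{The Limits of Privacy Amplification by Subsampling:\\ A Collapse to Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subsampling amplifies pure and approximate differential privacy (DP), but the subsampled Gaussian mechanism shows that it need not amplify zero-concentrated DP (zCDP). This leaves open whether a better mechanism, a better choice of records or a better definition would succeed. We show that each of these leads back to pure DP. Every $\rho$-zCDP algorithm that reads $m\le n/4$ of its $n$ records, even adaptively, is after a random permutation of its input statistically close to a pure $\varepsilon$-DP mechanism with
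$\varepsilon=\tilde O\big((\sqrt\rho+m/n)(1+\rho m)\big)$.
The bound depends on neither the data universe nor the output space. At the amplified level $\rho=(m/n)^2$ it is optimal up to logarithms. At that level and for $m\le n^{2/3}$ it gives $\varepsilon=\tilde O(\sqrt\rho)$, so the quadratic advantage of zCDP over pure DP disappears. As a result, sample lower bounds for pure DP become query lower bounds for zCDP. We also prove that a one-parameter privacy definition with post-processing, group privacy and amplification by subsampling either implies pure DP or permits outright disclosure. No such definition supports the $\gamma\sqrt k$ law for $k$ rounds at sampling rate $\gamma$.
\end{abstract}

\section{Introduction}

Running a private mechanism on a random sample has two benefits: few records have to be read, and the privacy parameters shrink with the sampling rate. Balle, Barthe and Gaboardi \citep{bbg} gave a general method for quantifying the second benefit under pure and approximate DP. They stressed the need to understand the limitations of amplification, and asked whether their tools extend to concentrated DP \citep{dr,bs}, R\'enyi DP \citep{mironov} and truncated concentrated DP \citep{tcdp}. Concentrated DP is the most attractive target. Like pure DP, it protects groups of every size and has no failure event. Unlike pure DP, it allows a $d$-dimensional mean to be estimated from about $\sqrt d$ records instead of $d$.

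For R\'enyi and truncated concentrated DP there are good amplification theorems \citep{tcdp,wbk,steinke,schuchardt}, but the gain fades as the R\'enyi order grows. At high orders the subsampled Gaussian mechanism is no more private than the Gaussian mechanism itself, so its zCDP parameter does not improve \citep{tcdp,yu}. This is a fact about one mechanism. Another noise distribution might keep the accuracy of the Gaussian and still be amplified. The records could be chosen adaptively, or the base mechanism could be non-private and rely on the sampling noise.

In this paper we rule out all of these possibilities at once. We prove that an algorithm which reads few records and satisfies zCDP is statistically close to a mechanism with an essentially equally strong \emph{pure} guarantee. The proof uses only two points of the algorithm's privacy profile, so it also covers R\'enyi and truncated concentrated DP at orders above twice the sample size. Since it makes no assumption on the outputs, it applies to every task that ignores the order of the records.

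A second motivation comes from the design of privacy definitions. Pure DP has group privacy and amplification, but composes linearly. Concentrated DP has group privacy and square-root composition, but lacks amplification. R\'enyi DP of a fixed order has amplification and square-root composition, but gives group privacy only at lower orders. We prove that this pattern is forced, and that group privacy and amplification single out pure DP among the definitions without a failure event.

\section{Problem Statement and Methodology Overview}

Datasets are tuples $x\in\cU^n$ over a countable universe. We write $d(x,x')$ for their Hamming distance and call them neighbours if $d(x,x')\le1$. A mechanism maps datasets to probability measures on an arbitrary space $Z$. Countably many measures have a common dominating measure, so we identify measures with densities, and inequalities between them hold pointwise. Two mechanisms are \emph{$\beta$-close} if their outputs are within total variation distance $\beta$ on every dataset.

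Let $D_{e^\varepsilon}(\mu\|\mu')=\int[\mu-e^\varepsilon\mu']_+=\sup_E\,(\mu(E)-e^\varepsilon\mu'(E))$. This divergence is jointly convex. Following \citep{bbg}, the \emph{group-privacy profiles} of a mechanism $\cK$ are
\[
\delta_{\cK,k}(\varepsilon)=\sup_{d(x,x')\le k}D_{e^\varepsilon}(\cK(x)\|\cK(x')),
\]
and its \emph{privacy profile} is $\delta_\cK=\delta_{\cK,1}$. It is (pure) $\varepsilon$-DP if $\delta_\cK(\varepsilon)=0$. It is $(\alpha,\tau)$-R\'enyi DP (RDP) if $\int\cK(x)^\alpha\cK(x')^{1-\alpha}\le e^{(\alpha-1)\tau}$ for all neighbours. It is $(\rho,\omega)$-truncated concentrated DP (tCDP) if it is $(\alpha,\alpha\rho)$-RDP for $1<\alpha\le\omega$, and $\rho$-zCDP if this holds for all $\alpha>1$. Pure $\varepsilon$-DP implies $(\varepsilon^2/2)$-zCDP \citep{bs}, so $\sqrt\rho$ is the quantity to compare with $\varepsilon$.

\paragraph{Problem Statement}
Throughout we fix
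\[
n\ge4m,\qquad \gamma=m/n,\qquad 0<\beta\le1/2,\qquad L=\log(n/\beta).
\]
Let $I$ be a uniformly random $m$-tuple of distinct elements of $[n]$. Given a base mechanism $\cM$ on $\cU^m$, the \emph{subsampled mechanism} is
\[
\cK(x)=\cM^{\cS}(x)=\E\,\cM(x_I).
\]
We assume nothing about the privacy of $\cM$. Every algorithm that reads at most $m$ records has this form once its input is randomly permuted (Lemma~\ref{lem:query}).

An amplification theorem for zCDP would make $\cK$ satisfy $\rho$-zCDP with $\rho\approx\gamma^2$. This happens when $\cM$ is $1$-DP, because $\cK$ is then $O(\gamma)$-DP \citep{bbg}. We ask whether it can happen in an essentially different way. More precisely, what is the least $\varepsilon$ such that every $\rho$-zCDP subsampled mechanism is $\beta$-close to an $\varepsilon$-DP mechanism?

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
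\toprule
Guarantee & Condition & Pure parameter $\varepsilon$ & Theorem\\
\midrule
Privacy profile & \eqref{eq:hyp} & $(\gamma+\varepsilon_0)(\varepsilon_1+L)$ & \ref{thm:main}\\
$\rho$-zCDP & $\rho\le1$ & $(\gamma+\sqrt{\rho L})(\rho m+L)$ & \ref{thm:zcdp}\\
$(\alpha,\tau)$-RDP & $\alpha\ge2m+1$ & $(\gamma+\tau+L/\alpha)(\tau+L)$ & \ref{thm:rdp}\\
$(\rho,\omega)$-tCDP & $\rho\le1$, $\omega\ge2m+1$ & $(\gamma+\sqrt{\rho L}+L/\omega)(\rho m+L)$ & \ref{thm:rdp}\\
\bottomrule
\end{tabular}
\caption{A subsampled mechanism with the guarantee on the left is $\beta$-close to an $\varepsilon$-DP mechanism. Absolute constant factors are omitted.}\label{tab}
\end{table}

\paragraph{Our Contribution}
For $2m/n^2\le\rho\le\gamma^2$ we show that the answer is $(m+\rho m^2)/n$, up to logarithmic factors. The upper bounds are proved in Section~\ref{sec:collapse} and summarized in Table~\ref{tab}, and the matching examples are in Section~\ref{sec:lb}. Section~\ref{sec:collapse} also contains the query lower bounds and the results on arbitrary definitions.

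To make $\cK$ pure, it is enough to show that a typical output $z$ of $\cK(x)$ keeps an $e^{-\varepsilon b}$ fraction of its likelihood whenever a set $B$ of $b$ records is changed. Our first ingredient charges only for the changed records that were \emph{sampled}. Ordinary privacy forces every record to have posterior probability at most $\kappa\approx\gamma+\sqrt\rho$ of being in the sample. Now start from the changed dataset and restore each record with a tiny probability $t$. This recovers a $t^{\kappa b}$ fraction of the likelihood of $z$, since on average at most $\kappa b$ sampled records need restoring. On the other hand, the tail of the privacy profile says that such rare restorations have almost no effect. So the changed dataset must already have given $z$ about that much likelihood.

This argument has an exceptional set of outputs for each changed dataset, and there are far too many such datasets for a union bound. Comparisons between pairs of datasets do not suffice in general (Theorem~\ref{thm:group}). Our second ingredient replaces the changed dataset by a bootstrap of a random part of the \emph{unchanged} records. The part is large enough that the bootstrap seldom repeats a record in the sample, and small enough that it reveals little about $B$. This gives a single exceptional set for all changes.

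\section{Tools: Envelopes, Bootstraps and Restorations}\label{sec:tools}

The first two tools are standard, and the other three are new. Proofs of all statements are in the appendix.

\paragraph{Queries and Subsamples}
An algorithm $\cA$ \emph{reads $m$ records} if every execution inspects at most $m$ entries of its input, which it may choose adaptively. Its \emph{symmetrization} is $\bar\cA(x)=\E\,\cA(x\circ\pi)$, where $\pi$ is a uniform permutation of $[n]$. The next observation is familiar from sublinear algorithms \citep{bks}.

\begin{lemma}\label{lem:query}
If $\cA$ reads $m$ records, then $\bar\cA=\cM^\cS$ for some base mechanism $\cM$, and $\delta_{\bar\cA}\le\delta_\cA$.
\end{lemma}

\paragraph{Envelopes}
We construct pure mechanisms by normalizing a Lipschitz envelope, as in the extension theorem of Borgs, Chayes, Smith and Zadik \citep{bcsz}.

\begin{lemma}\label{lem:env}
Let $\cK$ be a mechanism and $\lambda\ge0$. For each $x$ let $\cK^+(x)\ge0$ satisfy $\int\cK^+(x)\le1+\beta/2$. Suppose that for each $x$, with probability at least $1-\beta/2$ over $z\sim\cK(x)$,
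\begin{equation}\label{eq:goal}
\cK^+(x')(z)\ge e^{-\lambda d(x,x')}\,\cK(x)(z)\qquad\text{for all }x'\in\cU^n .
\end{equation}
Then $\cK$ is $\beta$-close to a $2\lambda$-DP mechanism.
\end{lemma}

\paragraph{Partial Bootstraps}
From now on $\cK=\cM^\cS$. For a nonempty $W\subseteq[n]$, let $\sigma_W:[n]\to W$ fix the elements of $W$ and send every other index to an independent uniform element of $W$. The dataset $x\circ\sigma_W$ keeps the records in $W$ and fills the other positions with copies of them. Let $\omega_{N,B}$ be the law of the tuple $\sigma_W(I)\in[n]^m$ when $W$ is a uniform $N$-subset of $[n]\setminus B$. Define the mechanisms
\[
\cR_N(x)=\sum_{J\in[n]^m}\omega_{N,\emptyset}(J)\,\cM(x_J)\quad(1\le N<n),\qquad \cR_0(x)=\cK(x^0),
\]
where $x^0$ is any fixed dataset. It can be very unlikely that $W$ avoids a given set $B$, but it is much cheaper for the sample to do so.

\begin{lemma}\label{lem:boot}
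If $|B|=b\le n/4$ and $1\le N\le n-b$, then $\omega_{N,B}\le e^{2\gamma b}\,\omega_{N,\emptyset}$.
\end{lemma}

\paragraph{Secrecy of the Sample}
Amplification theorems derive privacy from the fact that the sample is secret. We need the converse. Given $x$, let $\nu_z$ be the posterior law of $I$ given the output $z$, so that $\nu_z(I)\propto\cM(x_I)(z)$.

\begin{lemma}\label{lem:secret}
Suppose $\delta_\cK(\varepsilon_0)\le\beta/(8n^2)$ and let $\kappa=4(\gamma+\varepsilon_0)$. For each $x$, with probability at least $1-\beta/4$ over $z\sim\cK(x)$, we have $\nu_z(i\in I)\le\kappa$ for all $i\in[n]$.
\end{lemma}

\paragraph{Restorations}
The last tool compares $x$ with all other datasets simultaneously. What matters is that the error term $r$ does not depend on $x'$.

\begin{lemma}\label{lem:restore}
Let $\varepsilon_1\ge0$ and $t=e^{-\varepsilon_1}/n$. For each $x$ there is a function $r\ge0$ with $\int r\le2n\,\delta_\cK(\varepsilon_1)$ and the following property. Let $x'$ differ from $x$ exactly on a set $B$ of size $b\ge1$. Put $h(I)=|I\cap B|$ if $b\le n/4$, and $h(I)=m$ otherwise. Then for some $0\le N<n$,
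\begin{equation}\label{eq:restore}
\tfrac34\,e^{-2\gamma b}\;\E\big[t^{h(I)}\cM(x_I)\big]\le e^{1+2\gamma b}\,\cR_N(x')+n^{4m}\,r .
\end{equation}
\end{lemma}

\section{Collapse to Pure Differential Privacy}\label{sec:collapse}

\paragraph{General Privacy Profiles}
Our main theorem uses two points of the profile. The parameter $\varepsilon_0$ bounds the typical privacy loss. The parameter $\varepsilon_1$ bounds the loss far out in the tail, and may be much larger.

\begin{theorem}\label{thm:main}
Let $\cK=\cM^\cS$ for an arbitrary base mechanism $\cM$. Suppose $\varepsilon_0,\varepsilon_1\ge0$ satisfy
\begin{equation}\label{eq:hyp}
\delta_\cK(\varepsilon_0)\le\frac{\beta}{8n^2}\qquad\text{and}\qquad\delta_\cK(\varepsilon_1)\le\beta\,e^{-m\varepsilon_1}n^{-10m}.
\end{equation}
Then $\cK$ is $\beta$-close to an $\varepsilon$-DP mechanism with $\varepsilon=8(\gamma+\varepsilon_0)(\varepsilon_1+6L)$.
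\end{theorem}

Lin, Wang, Ma and Wang \citep{lwmw} turn approximate DP into pure DP by post-processing. Their method needs a $\delta$ that is small in terms of the size or dimension of the output space, and it returns a pure parameter at least as large as the $\varepsilon$ belonging to that $\delta$. In Theorem~\ref{thm:main} the threshold involves neither $Z$ nor $\cU$, and $\varepsilon$ can be polynomially smaller than $\varepsilon_1$. In exchange, our pure mechanism depends on the whole dataset, and we do not claim that it is efficient.

\paragraph{Concentrated Differential Privacy}
Inserting the profile of zCDP answers the question from Section~2.

\begin{theorem}\label{thm:zcdp}
If $\cA$ reads $m$ records and is $\rho$-zCDP with $\rho\le1$, then $\bar\cA$ is $\beta$-close to an $\varepsilon$-DP mechanism with
\[
\varepsilon=8\big(\gamma+5\sqrt{\rho L}\big)\big(6\rho m+16L\big).
\]
In particular, $\varepsilon=O(\sqrt\rho\,L^{3/2})$ whenever $m\le\min\{1/\rho,\;n\sqrt\rho\}$.
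\end{theorem}

At the amplified level $\rho=\gamma^2$ the last condition is $m\le n^{2/3}$. The theorem also covers $\mu$-Gaussian DP, which implies $(\mu^2/2)$-zCDP \citep{drs}. The closest earlier result is due to Bun and Steinke \citep{bs}, who convert zCDP mechanisms for statistical queries into pure ones using quadratically more records. That loss is necessary for unrestricted algorithms. Theorem~\ref{thm:zcdp} shows that the loss is only logarithmic for algorithms that read few records, and it preserves the whole output distribution.

\paragraph{R\'enyi and Truncated Concentrated Differential Privacy}
The collapse does not need all orders. It begins once the order is about twice the sample size.

\begin{theorem}\label{thm:rdp}
Let $\cA$ read $m$ records. Then $\bar\cA$ is $\beta$-close to an $\varepsilon$-DP mechanism, where
\begin{enumerate}
\item[(i)] $\varepsilon=O\big((\gamma+\tau+L/\alpha)(\tau+L)\big)$ if $\cA$ is $(\alpha,\tau)$-RDP with $\alpha\ge2m+1$;
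\item[(ii)] $\varepsilon=O\big((\gamma+\sqrt{\rho L}+L/\omega)(\rho m+L)\big)$ if $\cA$ is $(\rho,\omega)$-tCDP with $\rho\le1$ and $\omega\ge2m+1$.
\end{enumerate}
\end{theorem}

Thus the amplification theorems of \citep{tcdp,wbk} cannot be carried to all orders by changing the base mechanism, unless one accepts the accuracy of pure DP.

\paragraph{Query Lower Bounds}
A \emph{symmetric task} specifies the acceptable outputs either for each multiset of records, or for each population from which the records are drawn independently. Symmetrization does not lower the worst-case success probability on such a task. Taking $\beta=1/6$ in Theorem~\ref{thm:zcdp} therefore gives the following.

\begin{theorem}\label{thm:queries}
Suppose every $\varepsilon$-DP mechanism that solves a symmetric task on $n$ records with probability $1/2$ has $\varepsilon n\ge N^*$. If a $\rho$-zCDP algorithm with $\rho\le1$ solves it with probability $2/3$ and reads $m\le n/4$ records, then
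\[
\big(m+n\sqrt{\rho\log n}\big)\big(\rho m+\log n\big)=\Omega(N^*).
\]
\end{theorem}

For example, consider estimating the mean of records in $\{-1,1\}^d$ within $\ell_1$ error $d/3$. A packing argument \citep{ht} gives $N^*=\Omega(d)$; it is recalled in the proof of Theorem~\ref{thm:tight}. The Gaussian mechanism solves the task under $\rho$-zCDP with $n=\Theta(\sqrt{d/\rho})$. For this $n$ and $d\gg\log^3n$, Theorem~\ref{thm:queries} says that every $\rho$-zCDP algorithm reads $\Omega(\min\{d,n\}/\log n)$ records. By comparison, the subsampled Gaussian mechanism reads $O(\sqrt{d\log(1/\delta)})$ records and is $(O(\sqrt{\rho\log(1/\delta)}),\delta)$-DP when $\rho\log(1/\delta)$ is small. Blocki, Fichtenberger, Grigorescu and Mukherjee \citep{bfgm} gave a specific problem on which privacy and sublinear time conflict. The conflict here is a different one, caused by the tail requirement in zCDP.

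\paragraph{Arbitrary Privacy Definitions}
Finally we ask whether another definition avoids the collapse. A \emph{privacy measure} is a symmetric function $\Delta(\mu,\mu')\in[0,\infty]$ of two probability measures that does not increase under post-processing. We write $\Delta(\cM)$ for its supremum over the outputs of $\cM$ on neighbours. Consider the following properties, with constants $C\ge2$ and $s,c>0$.
\begin{itemize}
\item[(G)] \emph{Groups of two.} If $\Delta(\mu,\mu')$ and $\Delta(\mu',\mu'')$ are at most $\eta\le1$, then $\Delta(\mu,\mu'')\le C\eta$.
\item[(S)] \emph{Subsampling.} If $\Delta(\mu,\mu')\le1$, then $\Delta(\mu,(1-\gamma)\mu+\gamma\mu')\le C\gamma^s$ for all $\gamma\in(0,1]$.
\item[(C)] \emph{Composition.} If $\Delta(\mu,\mu')\le\eta$ and $Ck^c\eta\le1$, then $\Delta(\mu^{\otimes k},\mu'^{\otimes k})\le Ck^c\eta$.
\end{itemize}
Property (S) asks for amplification only when Poisson subsampling is applied to a single record. We say that $\Delta$ \emph{permits disclosure} if there is a $\delta>0$ such that $\Delta(\Ber(\delta),\Ber(p))\le1$ for all $0<p\le\delta$. In words, an arbitrarily large privacy loss may occur with a fixed probability.

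\begin{theorem}\label{thm:axiom}
Suppose $\Delta$ satisfies (G) and (S) and does not permit disclosure. There is an $\varepsilon^*$, depending only on $C$ and $s$, such that every $\cM$ with $\Delta(\cM)\le1$ is $\varepsilon^*$-DP. Conversely, if $\Delta(\mu,\mu')\le1$ for some $\mu\ne\mu'$, there is an $\varepsilon_*>0$ such that every $\varepsilon_*$-DP mechanism has $\Delta(\cM)\le1$.
\end{theorem}

Subsampling changes one constant pure parameter into another at a constant cost. Hence, on independent data, such a definition has the sample complexity of pure DP for every task, up to a constant factor.

Permitting disclosure does not help with composition. Call $\Delta$ \emph{non-degenerate} if $\Delta(\mu,\mu')\le1$ for some $\mu\ne\mu'$, and all pairs with sufficiently small $\Delta$ have $\TV\le1/2$.

\begin{theorem}\label{thm:three}
If a non-degenerate privacy measure satisfies (G), (S) and (C), then $s\le c$.
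\end{theorem}

The $\gamma\sqrt k$ law behind private stochastic gradient descent \citep{abadi} is the case $s=1$, $c=1/2$, so it is incompatible with group privacy. Any two of the three requirements can be met. Pure DP has (G) and $s=1$. The zCDP measure $\sqrt\rho$ has (G) and $c=1/2$. The square root of the larger of the two $\chi^2$-divergences has $s=1$ and $c=1/2$. Descriptions by a whole curve, such as privacy profiles, are not affected, because subsampling may change the shape of the curve.

The axiomatic study of privacy goes back to Kifer and Lin \citep{kl}. Blanc, Pires and Pitassi \citep{bpp} derive approximate DP, up to polynomial factors in sample complexity, from axioms that include strong composition. Theorem~\ref{thm:axiom} uses group privacy instead and arrives at pure DP.

\section{Lower Bounds}\label{sec:lb}

We first show that Theorem~\ref{thm:zcdp} is tight up to logarithms for $2m/n^2\le\rho\le\gamma^2$. In particular, at $\rho=\gamma^2$ the collapse ends at $m\approx n^{2/3}$.

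\begin{theorem}\label{thm:tight}
Let $m\ge100$ and $2m/n^2\le\rho\le1$. There is a $\rho$-zCDP algorithm $\cA=\bar\cA$ that reads $m$ records, such that every $\varepsilon$-DP mechanism $\frac14$-close to it has $\varepsilon\ge(m+\rho m^2)/(64n)$.
\end{theorem}

Next, the tail condition in Theorem~\ref{thm:main} has the right form. If the constant $10$ is replaced by $1/2$, the conclusion fails for every finite $\varepsilon$.

\begin{theorem}\label{thm:tail}
Let $n=(m+1)^4$ and $\varepsilon_1=\log(m+1)$. There is a subsampled mechanism with $\delta_\cK(4\gamma)\le2^{-m}$ and $\delta_\cK(\varepsilon_1)\le e^{-m\varepsilon_1}n^{-m/2}$ that is not $\frac14$-close to any pure DP mechanism.
\end{theorem}

An $\varepsilon$-DP mechanism has $\delta_{\cK,k}(k\varepsilon)=0$ for every $k$, and packing arguments need only that these numbers are small. One might therefore expect small values to imply closeness to pure DP. Our last example shows that they do not, so the conclusion of Theorem~\ref{thm:main} says more than that packing bounds apply.

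\begin{theorem}\label{thm:group}
For $1\le q\le n$ there is a mechanism $\cA$ on $n$ records with $\delta_{\cA,k}(11k)\le e^{-q/4}$ for all $k$, such that every $\varepsilon$-DP mechanism $\frac14$-close to it has $\varepsilon\ge(n-2)\log 2/q$.
\end{theorem}

With $q\approx\log^2n$, the group guarantees are those of an $11$-DP mechanism up to a negligible error, yet any nearby pure mechanism has $\varepsilon=\tilde\Omega(n)$.

\section{Conclusions}

An algorithm that reads a small sample and satisfies concentrated DP at the amplified level is, up to logarithms and a small statistical error, purely private. Likewise, group privacy and amplification together leave no room between pure DP and definitions with a failure event. Three questions remain open. We do not know whether the pure mechanism in Theorem~\ref{thm:zcdp} can itself be made to read $\tilde O(m)$ records. Our proof needs a worst-case bound on the number of records read, and does not cover a bound in expectation. Finally, we have not determined the right power of $L$.

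\appendix

\section{Proofs from Section~\ref{sec:tools}}

We write $(n)_k=n(n-1)\cdots(n-k+1)$. We use Markov's inequality in the following form: if $a\ge0$ and $\theta>0$, then the set $\{a>\theta\,\cK(x)\}$ has probability at most $\theta^{-1}\int a$ under $\cK(x)$.

\begin{proof}[Proof of Lemma~\ref{lem:query}]
Let $\cM(y)$ run $\cA$ and answer its $j$th distinct query with $y_j$. Run $\cA$ on $x\circ\pi$ and reveal $\pi$ only as it is needed. Whatever has happened so far, each new query is sent to a uniform unused index. Hence $\bar\cA=\cM^\cS$. Permutations map neighbours to neighbours, so joint convexity gives $\delta_{\bar\cA}\le\delta_\cA$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
Let $F(x)=\inf_{x'}e^{\lambda d(x,x')}\cK^+(x')$. Then $F(x)\le\cK^+(x)$ everywhere, and $F(x)\ge\cK(x)$ wherever \eqref{eq:goal} holds. So $1-\beta/2\le\int F(x)\le1+\beta/2$. By the triangle inequality $F(x)\le e^\lambda F(x'')$ for neighbours $x,x''$, and the same holds for the integrals. Hence $\cK'(x)=F(x)/\int F(x)$ is $2\lambda$-DP. Finally,
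\[
1-\TV(\cK'(x),\cK(x))=\int\min\{\cK'(x),\cK(x)\}\ge\frac{1-\beta/2}{1+\beta/2}\ge1-\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boot}]
The \emph{pattern} of a tuple is the partition of $[m]$ that records which entries are equal. For fixed $W$, the law of the pattern of $\sigma_W(I)$ depends only on $n$, $m$ and $|W|$. It is therefore the same under $\omega_{N,B}$ and $\omega_{N,\emptyset}$. The law $\omega_{N,B}$ is supported on tuples that avoid $B$ and is invariant under permutations of $[n]\setminus B$. So, given a pattern with $k\le m$ blocks, it is uniform on $(n-b)_k$ tuples. Since $n-b-m\ge n/2$, on its support we get
\[
\frac{\omega_{N,B}(J)}{\omega_{N,\emptyset}(J)}=\frac{(n)_k}{(n-b)_k}\le\Big(1+\frac{2b}n\Big)^m\le e^{2\gamma b}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:secret}]
We may assume $\varepsilon_0\le1$, since otherwise $\kappa>1$. Write $K=\cK(x)$, $R=\cR_{n-1}(x)$ and
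\[
H_i=\E\,\cK(x\circ\sigma_{[n]\setminus\{i\}})=\sum_J\omega_{n-1,\{i\}}(J)\,\cM(x_J).
\]
Under $\omega_{n-1,\emptyset}$, a tuple has a repeated entry with probability $p=\frac{m(m-1)}{n(n-1)}\le\frac1{16}$, and otherwise it is distributed as $I$. The tuples containing $i$ thus contribute at least $(1-p)\,\nu_z(i\in I)K(z)$ to $R(z)$. By Lemma~\ref{lem:boot}, the tuples avoiding $i$ contribute at least $e^{-2\gamma}H_i(z)$. Hence
\begin{equation}\label{eq:cap}
(1-p)\,\nu_z(i\in I)\,K(z)\le R(z)-e^{-2\gamma}H_i(z).
\end{equation}
Both $R$ and $H_i$ are averages of $\cK$ over neighbours of $x$. By joint convexity, the function
\[
a=[R-e^{\varepsilon_0}K]_++\sum_{i=1}^n[K-e^{\varepsilon_0}H_i]_+
\]
has integral at most $(n+1)\delta_\cK(\varepsilon_0)$. So $a\le\gamma K$ except with probability $2n^2\delta_\cK(\varepsilon_0)\le\beta/4$. When $a\le\gamma K$, the right side of \eqref{eq:cap} is at most
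\[
(e^{\varepsilon_0}-e^{-2\gamma-\varepsilon_0})K+a\le3(\varepsilon_0+\gamma)K
\]
for every $i$. The claim follows because $3/(1-p)\le4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:restore}]
Write $\delta_1=\delta_\cK(\varepsilon_1)$. For a dataset $v$, let $v^*$ be obtained by \emph{restoring} each entry $v_i$ to $x_i$ independently with probability $t$.

\emph{Step 1: the error term.}
This step is a hybrid argument in the style of \citep{bbg,kv}. Let $\mu_j$ be the output law of $\cK$ when only the first $j$ entries of $v$ are subject to restoration. For every event $E$,
\[
\mu_j(E)\le(1-t)\mu_{j-1}(E)+t\big(e^{\varepsilon_1}\mu_{j-1}(E)+\delta_1\big)\le(1+\tfrac1n)\,\mu_{j-1}(E)+\tfrac{\delta_1}n .
\]
Iterating gives $D_e(\E\,\cK(v^*)\|\cK(v))\le(e-1)\delta_1\le2\delta_1$. Let $v_W=x\circ\sigma_W$ for $W\neq\emptyset$, and $v_\emptyset=x^0$. Put
\[
H_W=\E\,\cK(v_W),\qquad G_W=\E\,\cK(v_W^*),\qquad r_W=[G_W-eH_W]_+ .
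\]
By joint convexity $\int r_W\le2\delta_1$. Define
\[
r=\sum_{N=0}^{n-1}\binom nN^{-1}\sum_{|W|=N}r_W ,
\]
so that $\int r\le2n\delta_1$.

If $b>n/4$, take $N=0$. All $m$ sampled entries are restored with probability $t^m$, so $t^m\cK(x)\le G_\emptyset\le e\cR_0(x')+r$. This implies \eqref{eq:restore}. From now on $b\le n/4$. Choose
\[
N=n-b\ \text{ if }b\le2m,\qquad N=\lceil mn/b\rceil\ \text{ if }b>2m .
\]
In the second case $4m\le N<n/2+1\le n-b$. Let $W$ be a uniform $N$-subset of $[n]\setminus B$.

\emph{Step 2: an upper bound on $\E\,G_W$.}
The law of $W$ is at most $\Gamma=\binom nN/\binom{n-b}N$ times the uniform law on all $N$-subsets. If $b\le2m$, then $\Gamma=\binom nb\le n^{2m}$. If $b>2m$, then $n-b-j\ge n/4$ for $j<N$, and
\[
\Gamma=\prod_{j<N}\Big(1+\frac b{n-b-j}\Big)\le e^{4bN/n}\le e^{5m}\le n^{4m}.
\]
So $\E\,r_W\le n^{4m}r$. Next, $\E\,H_W=\sum_J\omega_{N,B}(J)\cM(x_J)$, and $x_J=x'_J$ for every tuple in this sum. Lemma~\ref{lem:boot} gives $\E\,H_W\le e^{2\gamma b}\cR_N(x')$. Thus $\E\,G_W$ is at most the right side of \eqref{eq:restore}.

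\emph{Step 3: a lower bound on $\E\,G_W$.}
We have $v_W^*=x\circ\phi$, where $\phi(i)=i$ if $i$ is restored and $\phi(i)=\sigma_W(i)$ otherwise. Hence $\E\,G_W=\sum_J\Pr[\phi(I)=J]\,\cM(x_J)$. It suffices to show that every tuple $J$ of distinct indices, with $h$ entries in $B$, satisfies
\begin{equation}\label{eq:count}
\Pr[\phi(I)=J]\ge\tfrac34\,e^{-2\gamma b}\,t^h/(n)_m .
\end{equation}
If $b\le2m$, then $W=[n]\setminus B$. It is enough that $I=J$ and that the $h$ entries in $B$ are restored, which has probability $t^h/(n)_m$.

Let $b>2m$. The set $W$ contains the other $m-h$ entries of $J$ with probability
\[
\frac{(N)_{m-h}}{(n-b)_{m-h}}\ge\Big(\frac{N-m}{n-m}\Big)^{m-h}.
\]
Fix such a $W$; the values $\phi(i)$ are then independent. We sum over the tuples $I$ built as follows, for $j=1,\dots,m$ in turn.
\begin{itemize}
\item If $J_j\in B$, take $I_j=J_j$. Then $\phi(I_j)=J_j$ with probability $t$.
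\item If $J_j\in W$, either take $I_j=J_j$, in which case $\phi(I_j)=J_j$ surely, or take an unused index outside $W$ and $J$. There are at least $n-N-m\ge0$ such indices, and each is sent to $J_j$ with probability $(1-t)/N$.
\end{itemize}
All these tuples have distinct entries, so each has probability $1/(n)_m$. Therefore
\[
\Pr[\phi(I)=J\mid W]\ge\frac{t^h}{(n)_m}\Big(1+\frac{(1-t)(n-N-m)}N\Big)^{m-h}\ge\frac{t^h}{(n)_m}\Big(\frac{(1-t)(n-m)}N\Big)^{m-h}.
\]
Multiplying the two bounds gives $\Pr[\phi(I)=J]\ge(1-t)^m(1-m/N)^m\,t^h/(n)_m$. Now $(1-t)^m\ge1-m/n\ge3/4$. Also $m/N\le b/n\le1/4$, so $(1-m/N)^m\ge e^{-2\gamma b}$. This proves \eqref{eq:count}.
\end{proof}

\section{Proofs from Section~\ref{sec:collapse}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa=4(\gamma+\varepsilon_0)$, $t=e^{-\varepsilon_1}/n$ and $\lambda=\kappa(\varepsilon_1+6L)$. We apply Lemma~\ref{lem:env} to
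\[
\cK^+=\cK+\frac\beta{2n}\sum_{N=0}^{n-1}\cR_N ,
\]
which has mass $1+\beta/2$. Fix $x$ and take $r$ from Lemma~\ref{lem:restore}. Call $z$ \emph{good} if $\cK(x)(z)>0$, $\nu_z(i\in I)\le\kappa$ for all $i$, and
\begin{equation}\label{eq:good}
n^{4m}r(z)\le\tfrac14\,e^{-2m}\,t^m\,\cK(x)(z).
\end{equation}
By Markov's inequality, \eqref{eq:hyp} and $n\ge4$, inequality \eqref{eq:good} fails with probability at most
\[
8n\,e^{2m}n^{5m}e^{m\varepsilon_1}\delta_\cK(\varepsilon_1)\le8n\,e^{2m}n^{-5m}\beta\le\beta/4 .
\]
With Lemma~\ref{lem:secret}, $z\sim\cK(x)$ is good with probability at least $1-\beta/2$. We check \eqref{eq:goal} at a good $z$, for $x'$ differing from $x$ exactly on a set $B$ of size $b$.

If $\kappa b\le1/2$, keeping only the samples that avoid $B$ gives
\[
\cK(x')(z)\ge\nu_z(I\cap B=\emptyset)\,\cK(x)(z)\ge(1-\kappa b)\,\cK(x)(z)\ge e^{-2\kappa b}\,\cK(x)(z).
\]
This suffices because $2\kappa\le\lambda$.

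Let $\kappa b>1/2$ and $\bar h=\min\{\kappa b,m\}$. The mean of $h(I)$ under $\nu_z$ is at most $\bar h$. For $b\le n/4$ this is the bound on the inclusion probabilities, and for $b>n/4$ it holds because $m<4\gamma b\le\kappa b$. By Jensen's inequality,
\[
\E\big[t^{h(I)}\cM(x_I)(z)\big]=\cK(x)(z)\;\E_{\nu_z}t^{h(I)}\ge t^{\bar h}\,\cK(x)(z).
\]
Since $\gamma b\le m$ and $\bar h\le m$, \eqref{eq:good} bounds the error term in \eqref{eq:restore} by $\frac14e^{-2\gamma b}t^{\bar h}\cK(x)(z)$. So $\cR_N(x')(z)\ge\frac1{2e}e^{-4\gamma b}t^{\kappa b}\cK(x)(z)$. Using $4\gamma\le\kappa$ and $2\kappa b>1$,
\[
\log\frac{\cK(x)(z)}{\cK^+(x')(z)}\le\log\frac{4en}\beta+\kappa b\,(1+\varepsilon_1+\log n)\le\kappa b\,\big(\varepsilon_1+3L+1+2\log(4e)\big).
\]
As $L\ge\log8$, this is at most $\lambda b$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:zcdp} and~\ref{thm:rdp}]
By Lemma~\ref{lem:query} it suffices to check \eqref{eq:hyp} for $\delta_\cA$. An $(\alpha,\tau)$-RDP mechanism has $\delta_\cA(\varepsilon)\le e^{-(\alpha-1)(\varepsilon-\tau)}$, and is also $(\alpha',\tau)$-RDP for $1<\alpha'<\alpha$ \citep{mironov}. Since $\log(8n^2/\beta)\le3L$, the first condition holds with $\varepsilon_0=\tau+3L/(\alpha-1)$, for any order $\alpha$. Under $(2m+1,\tau)$-RDP the second holds with $\varepsilon_1=2\tau+10L$, because then $2m(\varepsilon_1-\tau)=m\varepsilon_1+10mL$. This proves Theorem~\ref{thm:rdp}(i).

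For zCDP and tCDP, the order $2m+1$ has $\tau\le3\rho m$, so we may take $\varepsilon_1=6\rho m+10L$. For zCDP, the order $\alpha=1+\sqrt{3L/\rho}$ gives $\varepsilon_0=\rho+2\sqrt{3\rho L}\le5\sqrt{\rho L}$. For tCDP, the smaller of this order and $\omega$ gives $\varepsilon_0\le5\sqrt{\rho L}+3L/(\omega-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:axiom}]
Write $f(u,v)=\Delta(\Ber(e^{-u}),\Ber(e^{-v}))$. Every affine map from $[0,1]$ to itself acts on Bernoulli parameters as a post-processing. This has two consequences. First, $f(u+w,v+w)\le f(u,v)$ for $w\ge0$. Second, $\Delta(\Ber(p),\Ber(p'))$ does not increase when the interval between $p$ and $p'$ is replaced by a subinterval.

Choose $k_0\ge1$ such that $C^{2k+3}e^{s(1-2^k)}\le1$ for all $k\ge k_0$, and let $\varepsilon^*=2^{k_0}$. Suppose $\Delta(\mu,\mu')\le1$ and $\mu(E)>e^{\varepsilon^*}\mu'(E)$ for some event $E$. Define $u_{k_0}=-\log\mu(E)$ and $u_{k+1}=u_k+2^k$. Post-processing gives $f(u_{k_0},u_{k_0+1})\le1$.

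We claim that $f(u_k,u_{k+1})\le1$ implies $f(u_{k+1},u_{k+2})\le C^{-(k+1)}$. Put $\ell=2^k$ and let $v\ge u_{k+1}$. By shifting, $f(v+1-\ell,v+1)\le1$. Mixing $\Ber(e^{\ell-v-1})$ into $\Ber(e^{-v-1})$ with weight $(e-1)/(e^\ell-1)\le e^{1-\ell}$ produces $\Ber(e^{-v})$. So (S) gives
\[
f(v,v+1)\le Ce^{s(1-\ell)}\qquad\text{for all }v\ge u_{k+1}.
\]
Now use (G) to double the length of the interval $k+1$ times. The result is $f(u_{k+1},u_{k+2})\le C^{k+2}e^{s(1-\ell)}\le C^{-(k+1)}$, and all intermediate bounds are below $1$. This proves the claim.

Thus $f(u_k,u_{k+1})\le C^{-k}$ for all $k>k_0$. For fixed $j$, downward induction on $k$ with (G) gives $f(u_k,u_j)\le C^{1-k}$ for $k_0<k<j$. Hence $f(u_{k_0+1},u_j)\le1$ for all large $j$. Since $u_j\to\infty$, the measure permits disclosure with $\delta=e^{-u_{k_0+1}}$, a contradiction.

For the converse, post-process $\mu\ne\mu'$ to $\Ber(p)$ and $\Ber(p')$ with $p\ne p'$, and apply the affine map $y\mapsto\frac12+\frac12\big(y-\frac{p+p'}2\big)$. The result is randomized response with some parameter $\varepsilon_*>0$. The outputs of any $\varepsilon_*$-DP mechanism on two neighbours are a post-processing of this pair \citep{kov}.
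\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Suppose $c<s$. Given $\Delta(\mu,\mu')\le1$ and $a>0$, let $\mu_k=(1-\frac ak)\mu+\frac ak\mu'$. By (S) and (C), for all $k$ large enough in terms of $a,C,s,c$,
\begin{equation}\label{eq:vanish}
\Delta(\mu^{\otimes k},\mu_k^{\otimes k})\le C^2a^sk^{c-s},
\end{equation}
and this tends to $0$.

By non-degeneracy and the last paragraph of the previous proof, we may take $\mu=\Ber(p)$ and $\mu'=\Ber(p')$ with $0<p<p'$. The likelihood ratio of the all-ones outcome tends to $e^{a(p'-p)/p}$, which exceeds $e^{\varepsilon^*}$ for large $a$. By Theorem~\ref{thm:axiom}, $\Delta$ permits disclosure with some $\delta>0$.

Now apply \eqref{eq:vanish} with $\mu=\Ber(1/k^2)$, $\mu'=\Ber(\delta)$ and $a=2/\delta$. Some coordinate equals $1$ with probability at most $1/k$ under $\mu^{\otimes k}$, and at least $1-e^{-2}$ under $\mu_k^{\otimes k}$. So there are pairs with arbitrarily small $\Delta$ and $\TV>1/2$, contradicting non-degeneracy.
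\end{proof}

\section{Proofs from Section~\ref{sec:lb}}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $\cU=Z=\{-1,1\}^d$. We use the standard properties of zCDP from \citep{bs}.

If $\rho m\le1$, take $d=m$. For each $j\in[d]$, read an independent uniformly random record and report its $j$th coordinate, flipped with probability $1/4$. Each report is $(2/n)$-DP, so by composition the algorithm is $(2m/n^2)$-zCDP.

If $\rho m>1$, take $d=\lfloor\rho m^2\rfloor$. Sample $m$ records without replacement, add independent $N(0,2)$ noise to each coordinate of their mean, and report the signs. The mean has $\ell_2$ sensitivity $2\sqrt d/m$. So the algorithm is $(d/m^2)$-zCDP for each fixed choice of indices, and hence also for a random choice.

In both cases $d\ge100$ and $3d\ge m+\rho m^2$. On the dataset $(u,\dots,u)$, the reported coordinates agree with $u$ independently with probability at least $3/4$. By Hoeffding's inequality, the output lies in the Hamming ball $E_u$ of radius $d/3$ around $u$ with probability at least $1-e^{-d/72}\ge3/4$.

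Let $\cK'$ be $\varepsilon$-DP and $\frac14$-close. It gives $E_u$ probability at least $1/2$ on $(u,\dots,u)$, so $\cK'(x^0)(E_u)\ge e^{-\varepsilon n}/2$ for a fixed $x^0$ and every $u$. A fixed point lies in $E_u$ for at most an $e^{-d/18}$ fraction of all $u$. Averaging over $u$ gives $\varepsilon n\ge d/18-\log2\ge d/21$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Let $\cU=\mathbb N$. If all $m$ sampled records equal $u$, the base mechanism outputs $u$ with probability $1/2$. In every other case it outputs $\bot$. If $u$ occurs $j$ times in $x$, then $\cK(x)(u)=\frac12(j)_m/(n)_m$.

Let $x,x'$ be neighbours. The output $\bot$ has probability at least $1/2$ and changes by at most $\gamma/2$, so its likelihood ratio is at most $1+\gamma$. At most one other output $u$ is more likely under $x$, and it occurs $j$ times in $x$ and $j-1$ times in $x'$. If $j>m$ its ratio is $j/(j-m)\le m+1$, and otherwise its probability is at most $1/\binom nm\le\gamma^m$. So $\delta_\cK(\varepsilon_1)\le\gamma^m\le e^{-m\varepsilon_1}n^{-m/2}$. If $j\ge n/2$ its ratio is at most $1+4\gamma$, and otherwise its probability is at most $2^{-m}$. So $\delta_\cK(4\gamma)\le2^{-m}$.

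A $\frac14$-close $\varepsilon$-DP mechanism outputs $u$ with probability at least $1/4$ on $(u,\dots,u)$. On a fixed dataset it then outputs each $u\in\mathbb N$ with probability at least $e^{-\varepsilon n}/4$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
A record is a table that assigns a string in $\Sigma=\{0,1\}^n$ to each $q$-subset $T\subseteq[n]$. Call $x$ \emph{consistent} if, for every $T$, the strings $x_i(T)$ with $i\in T$ agree. Let $g(x)$ be the distance from $x$ to the consistent datasets, and $w(x)=\frac12e^{-10g(x)}$. The mechanism picks $T$ uniformly and outputs $(T,y)$. With probability $w(x)$, the string $y$ is a most frequent one among the $x_i(T)$ with $i\in T$. Otherwise it is uniform in $\Sigma$.

Let $d(x,x')\le k$ and condition on $T$. Suppose first that $g(x)+k\ge n/10$. Every string has probability at least $2^{-n-1}$ under $x'$, so the likelihood ratio is at most $2^ne^{-10g(x)}+2\le e^{11k}$. Suppose instead that $g(x)+k<n/10$. Then $x$ and $x'$ agree with one consistent dataset outside a set $B$ of size less than $n/10$. If $|T\cap B|<q/2$, they have the same majority string, and the ratio is at most $\max\{w(x)/w(x'),2\}\le e^{10k}$. By Hoeffding's inequality for sampling without replacement \citep{hoeffding}, $|T\cap B|\ge q/2$ has probability at most $e^{-q/4}$. This proves the bound on the profiles.

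For a table $\theta$, define the consistent dataset $x^\theta$ by $x^\theta_i(T)=\theta(T)$ if $i\in T$, and $x^\theta_i(T)=0^n$ otherwise. A $\frac14$-close $\varepsilon$-DP mechanism $\cK'$ has $\sum_T\cK'(x^\theta)(T,\theta(T))\ge1/4$. Let $\theta$ be uniform. For fixed $T$, obtain $\theta'$ by resampling $\theta(T)$. This changes at most $q$ records, and $\theta'$ is uniform and independent of $\theta(T)$. Hence
\[
\E\,\cK'(x^\theta)(T,\theta(T))\le e^{\varepsilon q}\,\E\,\cK'(x^{\theta'})(T,\theta(T))=e^{\varepsilon q}\,2^{-n}\,\E\,\cK'(x^{\theta})(\{T\}\times\Sigma).
\]
Summing over $T$ gives $1/4\le e^{\varepsilon q}2^{-n}$.
\end{proof}

\end{document}
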